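# How Much Regularization Can Data Replace? The Exact Stability Threshold of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2021) gave an $O(1/n)$ stability bound for SGD on linear models with well-conditioned data. It holds for any number of steps, with a regularization weight and a step size of order $n^{-4}$. We determine how far a result of this kind can go. We allow arbitrary convex $\beta$-smooth losses in any dimension and any constant step size $\alpha\le1/\beta$, and we require only that the population risk be $\gamma$-strongly convex. Put
$$a=-\ln\big(1-\alpha\gamma(2-\alpha\beta)\big),\qquad b=-\ln(1-\gamma/\beta).$$
We prove that a regularization weight $e^{-sn}$ keeps the on-average stability at $O(1/n)$ forever if $s<ab/(a+b)$. For every larger $s$ we construct a problem with exponentially large generalization error, and we find the exact worst-case exponent. The threshold is the same for uniform sampling and for permutation SGD. Without regularization it gives the time at which SGD starts to overfit, and this time is exponentially shorter for smaller steps. For linear models the threshold is instead $b/2$, at every step size.

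## 1 Introduction

*Stochastic gradient descent* (SGD) usually makes many passes over its training set, and *algorithmic stability* is a standard way to explain why it still generalizes. For smooth, Lipschitz, convex losses, Hardt, Recht and Singer [2] bound the stability of $T$ steps of size $\alpha$ on $n$ samples by $O(\alpha T/n)$. A regularizer $\frac\mu2\|w\|^2$ of constant weight improves this to $O(1/n)$ for all $T$.

Zhang et al. [1] showed that both rates are tight, and asked how much of the regularizer is needed when the data are good. Their Theorem 3 gives the $O(1/n)$ rate for linear models with $\mu=\Omega(n^{-4})$ and $\alpha=O(\mu)$. It assumes a bound on the Rayleigh quotient of the sample covariance, and it comes with no lower bound.

We study the population form of that assumption: each loss is convex and smooth, and the population risk $F$ is strongly convex. For a linear model with a strongly convex link, this follows from a lower bound on the Rayleigh quotient of $\mathbb E[xx^\top]$. It also makes sense for models that are not linear.

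**Table 1.** Regularization needed for $O(1/n)$ stability at all times. A star marks results of this paper.

| Smooth convex losses | Step size | Sufficient | Not sufficient |
|---|---|---|---|
| No condition on the data | constant | $\mu=\Omega(1)$ [2] | $\mu=0$ [1] |
| Linear, sample Rayleigh quotient | $O(\mu)$ | $\mu=\Omega(n^{-4})$ [1] | not addressed in [1] |
| Linear, $F$ strongly convex | constant | $\mu=e^{-sn}$, $s<b/2$ * | $s>b/2$ * |
| Arbitrary, $F$ strongly convex | constant | $\mu=e^{-sn}$, $s<\frac{ab}{a+b}$ * | $s>\frac{ab}{a+b}$ * |

**Our results.** We prove matching lower and upper bounds for two classes of losses.

### 1.1 Convex Loss

In high dimension the empirical risk can have flat directions for every sample, even though $F$ is strongly convex. An argument through the empirical Hessian is then unavailable.

**Question 1:** Can data still replace regularization, and down to what value of $\mu$?

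**Result 1:** They can, down to $\mu=e^{-(s^*+o(1))n}$ with $s^*=ab/(a+b)$, and no further (Theorems 1 and 2).

**Question 2:** The bounds of [1, 2] favor small steps. Are small steps more stable?

**Result 2:** In the worst case they are less stable. The exponent $s^*$ increases strictly with $\alpha$ on $(0,1/\beta]$, and $s^*\sim2\alpha\gamma$ as $\alpha\to0$. Unregularized SGD is stable for $e^{(s^*+o(1))n}$ steps and can overfit afterwards.

### 1.2 Linear Models

**Question 3:** What does the linear structure assumed in [1] buy?

**Result 3:** It raises the threshold to $b/2$ at every step size (Theorem 3). General convex losses reach this value only at $\alpha=1/\beta$.

## 2 Related Works

Uniform stability is due to Bousquet and Elisseeff [3]. On-average stability was developed in [4] and applied to SGD in [5]. Besides [1], multi-pass bounds that do not grow with $T$ are known under strong convexity of the empirical risk [6], and under strong convexity or a Polyak–Łojasiewicz condition for preconditioned SGD [7]. On compact domains, [10] obtains the slower rate $n^{-1/2}$. The closest upper bound under our assumption is that of Sherman, Koren and Mansour [8], who use strong convexity of the expected loss within a single pass. To our knowledge, neither a dimension-free $O(1/n)$ bound over exponentially many passes nor a threshold was known under this assumption.

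Lower bounds for smooth convex losses without a curvature assumption appear in [1, 11]. For non-smooth losses, [12, 13, 14, 15] steer gradient methods toward bad empirical minimizers. Of these, [15] treats multi-pass SGD and leaves the smooth case open.

We borrow several ideas. Coordinates that no training sample penalizes come from [4], and recording the sample in the iterate comes from [13, 14, 15]. In our setting every new sample erases part of the record, and the difficulty is to lose no more than necessary. Comparing a run with a restarted run is standard for iterated random functions [17], and [9] exploits short memory for contractive SGD. The auxiliary sequence in Lemma 7 is inspired by Gross's golfing scheme [16].

## 3 Preliminaries

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$, $F(w)=\mathbb E_zf(w;z)$ and $F_S(w)=\frac1n\sum_if(w;z_i)$. SGD starts at $w_0=0$, and step $t$ is
$$w_{t+1}=w_t-\alpha\big(\nabla f(w_t;z_{i_t})+\mu w_t\big).$$
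The indices $i_t$ are independent of $S$. In *uniform sampling SGD* they are i.i.d. uniform on $[n]$. In *permutation SGD* each epoch of $n$ steps follows a permutation, either the same one throughout or a new uniformly random one. All results hold for each of these rules. The *horizon* is $\tau=\min\{\alpha T,1/\mu\}$.

**Definition 1 (Admissible problem).** A pair $(f,\mathcal D)$ on $\mathbb R^d$, with $d$ arbitrary, is admissible if every $f(\cdot;z)$ is convex and $\beta$-smooth, $\|\nabla f(0;z)\|\le1$ for all $z$, and $F$ is $\gamma$-strongly convex.

The gradient bound at $0$ replaces global Lipschitz continuity, which is incompatible with strong convexity.

**Definition 2 (On-average stability).** Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Then
$$\widehat\varepsilon_{\rm stab}=\frac1n\sum_{i=1}^n\mathbb E\big[f(w_T(S^{(i)});z_i)-f(w_T(S);z_i)\big]=\mathbb E\big[F(w_T)-F_S(w_T)\big].$$

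We fix $0<\gamma<\beta$, $0<\alpha\le1/\beta$ and $s>0$, and take $n$ large. Both $T\ge1$ and $\mu\in[0,1/n]$ may depend on $n$. Constants depend only on $\alpha,\beta,\gamma,s$. With $a,b$ as in the abstract, we have $0<a\le b$. Define
$$\Gamma(s)=\begin{cases}s-a(1-s/b),&s\le b,\\ 2s-b,&s\ge b.\end{cases}$$
This function is increasing and vanishes at $s^*=ab/(a+b)$.

Let $r=w-w'$ and $g=\nabla f(w;z)-\nabla f(w';z)$. Co-coercivity [18, Theorem 2.1.5] states that $\|g\|^2\le\beta\langle g,r\rangle$. Hence
$$\|r-\alpha g\|^2\le\|r\|^2-\alpha(2-\alpha\beta)\langle g,r\rangle. \tag{1}$$
If $z$ is independent of $(w,w')$, then $\mathbb E_z\langle g,r\rangle\ge\gamma\|r\|^2$. So every step is non-expansive, and a step on an independent sample multiplies the mean squared distance by at most $e^{-a}$. At step size $1/\beta$ this factor is $e^{-b}$. Applying (1) with step $\alpha/(1-\alpha\mu)$ shows that the regularized update is a $(1-\alpha\mu)$-contraction. In particular $\|w_t\|\le\tau$ for $t\le T$.

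Set $m=\lceil\ln^2n\rceil$ and $H=n^4$. The index sequence is *regular* on an interval if any $H$ consecutive steps there contain each index at least $n^2$ times.

**Lemma 1 (Sampling).**

1. On a given interval of $e^{O(n)}$ steps, the sequence is regular with probability $1-e^{-\Omega(n^3)}$.
2. A given window of $m$ steps repeats an index with probability at most $m^2/n$. It has fewer than $m/2$ distinct indices with probability $n^{-\omega(1)}$.
3. Let $c_j$ be the least number of times any index occurs in the last $j$ steps, and let $U=\sum_{j=0}^{T-1}(1-\alpha\gamma)^{c_j}$. Then $\mathbb EU^2=O(n^3)$.

## 4 Main Results

We first construct the hard problem, then show that it is the worst one, and finally treat linear models. Proofs are in the appendix.

### 4.1 Convex Case: Lower Bound

Let $s<b$ and $\theta=1-s/b$. The loss makes SGD repeatedly record about $\theta n$ of its samples. A finished record has squared amplitude $e^{-a\theta n}$, and it pushes the iterate along coordinates that the recorded samples do not penalize. A fraction $e^{-b(1-\theta)n}\approx1/\tau$ of these coordinates escapes the other samples too. There the pushes add up, to squared length $\tau^2e^{-a\theta n}e^{-b(1-\theta)n}\approx e^{\Gamma(s)n}$.

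Under uniform sampling, a linear number of repeats occurs while a record is made, and these would reduce its amplitude exponentially. We avoid this loss by moving the record, every $m$ steps, to a new register that the samples already recorded do not penalize.

Put $K=\lfloor\theta n/m\rfloor$ for permutation SGD and $K=\lfloor\frac nm\ln\frac1{1-\theta}\rfloor$ for uniform sampling. A segment of $(K+1)m$ steps is *good* if any $2m$ consecutive indices in it are distinct and its last $Km$ steps contain exactly $k$ distinct indices. The next lemma fixes $k$.

**Lemma 2 (Good segments).** There is $k=\theta n+o(n)$ such that a given interval of $T'=e^{\Omega(n)}$ steps contains at least $T'e^{-o(n)}$ disjoint good segments, with probability $1-o(1)$.

**Data and parameters.** Let $\mathcal D$ be uniform on $Z=[M]$, where $M=n^3$. Set
$$\lambda=1/n,\qquad\beta'=\beta-3\lambda,\qquad Q=\lceil\gamma M/\beta'\rceil+Km.$$
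Let $\mathcal J$ be the family of $Q$-subsets of $Z$. Exactly $D_j=\binom{M-j}Q$ of them avoid a given $j$-set.

A *word* $\sigma=B_1\cdots B_j$ is a sequence of $m$-subsets of $Z$, and $A_\sigma$ is their union. Let $\Sigma$ be the set of words of length $K$ with $|A_\sigma|=k$. The parameter $w=(x,y,o,v)$ consists of:

- a buffer $x\in\mathbb R^Z$;
- a register $y_\sigma\in\mathbb R^{\mathcal J}$ for each word of length less than $K$, including the empty word $\emptyset$;
- outputs $o\in\mathbb R^\Sigma$;
- a store $v\in\mathbb R^{\mathcal J}$.

Write $Y=(y,o)$. Let $u_\sigma$ and $\psi_\sigma$ be the nonnegative unit vectors in $\mathbb R^{\mathcal J}$ with
$$u_{\sigma,J}\propto\mathbf 1[J\cap A_\sigma=\emptyset],\qquad\psi_{\sigma,J}\propto(1-\alpha\beta)^{|J\cap A_\sigma|}\qquad(0^0=1).$$

**Gates.** Put $\varrho=1-\alpha(\gamma+\lambda+\mu)$, $\eta=\frac\alpha6(\varrho^{m-1}-\varrho^m)$ and $\ell=\eta/M$. Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\varphi(t)=1-\chi\big((t-\frac\alpha2\varrho^m)/\eta\big)$. For each $m$-set $B$, define
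$$\omega_B(x)=\prod_{\zeta\in B}\varphi(x_\zeta)\prod_{\zeta\notin B}(1-\varphi(x_\zeta)),$$
$$\Phi_B(Y)=\sum_{|\sigma|\le K-2}\langle y_\sigma,y_{\sigma B}\rangle+\sum_{\sigma:\,\sigma B\in\Sigma}o_{\sigma B}\langle\psi_{\sigma B},y_\sigma\rangle .$$
Set $\Phi(x,Y)=\chi(\|Y\|^2/\ell^2)\sum_B\omega_B(x)\Phi_B(Y)$.

**The loss.** Let $\mathcal K$ be the cone $\{(o,v):o_\sigma\le\langle u_\sigma,v\rangle\text{ for all }\sigma\in\Sigma\}$. We take $f(w;z)=q_z(w)+h(w)$, where
$$q_z=\frac\gamma2\big(\|x\|^2+\|o\|^2\big)-\frac{x_z}2+\frac{\beta'}2\sum_{\sigma,J:\ z\in J\setminus A_\sigma}y_{\sigma,J}^2+\frac{\beta'}2\sum_{J\ni z}v_J^2,$$
$$h=\frac\lambda2\big(\|x\|^2+\|Y\|^2\big)-\lambda^2\Phi(x,Y)-\lambda^2\ell\langle u_\emptyset,y_\emptyset\rangle+\frac\lambda2\operatorname{dist}^2\big((o,v),\mathcal K\big).$$
Thus $f$ is a diagonal quadratic plus a penalty that does not depend on the data.

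**Lemma 3 (Dynamics).** The penalty $h$ is convex and $3\lambda$-smooth, and $(f,\mathcal D)$ is admissible. Along every run, $\|x\|=O(1)$, $\|Y\|\le\ell$, and $Y,v\ge0$ coordinatewise. Moreover $y_\sigma$ and $o_\sigma$ vanish unless $A_\sigma\subseteq S$.

**Lemma 4 (Amplitude of a record).** There is $\delta=e^{-a\theta n/2-o(n)}$ with the following property. If the samples in $S$ are distinct and a good segment ends with step $t-1$, then $\max_\sigma o_\sigma\ge\delta$ at time $t+1$.

**Theorem 1 (Lower bound for convex losses).** Let $\tau=e^{(s+o(1))n}$ with $s>s^*$. There is an admissible problem with
$$\widehat\varepsilon_{\rm stab}\ge e^{(\Gamma(s)-o(1))n}.$$
If $s<b$, the same lower bound holds for $F(w_T)-F_S(w_T)$ with probability $1-o(1)$.

**Remark 1.** The failure does not require a large output. The proof gives $\widehat\varepsilon_{\rm stab}\ge\frac\gamma2\mathbb E\|w_T\|^2-O(n^3)$. Replacing $f$ by $c^2f(w/c;z)$ for a suitable $c\le1$ gives an admissible problem with $\mathbb E\|w_T\|^2=1$ and $\widehat\varepsilon_{\rm stab}\ge\gamma/2-o(1)$.

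### 4.2 Convex Case: Upper Bound

For the upper bounds we absorb the regularizer into $f$. This changes neither the iterates nor $F-F_S$. It increases $\beta$ by at most $1/n$, which changes $e^{-ak}$ and $e^{-bk}$ by bounded factors for $k\le n$. Lemmas 5–7 are therefore stated for $\mu=0$ and $\alpha\beta\le3/2$.

Let $w_t^j$ be the iterate at time $t$ of the run started from $0$ at time $j$, with the same indices. Let $N(j,t)$ be the number of distinct indices among $i_j,\dots,i_{t-1}$. For a fixed index sequence, write $\langle X,X'\rangle_S=\mathbb E_S\langle X,X'\rangle$ and $\|X\|_S^2=\langle X,X\rangle_S$.

**Lemma 5 (Forgetting).** For $t>j$, we have $\|w_t^j-w_t^{j+1}\|_S\le\alpha e^{-a(N(j,t)-1)/2}$.

**Lemma 6 (Short memory implies stability).** Let $j$ be a function of the index sequence with $(T-H)_+\le j\le(T-m)_+$, and let $E=\mathbb E\|w_T-w_T^j\|^2$. Then $|\widehat\varepsilon_{\rm stab}|=O(1/n+m\sqrt E+E)$.

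Summing Lemma 5 by the triangle inequality gives stability only for $s<a/2$. The next lemma shows that the errors add up in squares, apart from a term that is smaller by an exponential factor.

**Lemma 7 (Accumulation of divergence).** Fix an index sequence that is regular on $[0,T)$, and let $1\le k<n$. Let $j(t)$ be the least $j\ge0$ with $N(j,t)\le k$. Then
$$\|w_T-w_T^{j(T)}\|_S^2\le O(H^4)\,e^{-ak}\big(T+T^2e^{-b(n-k)}\big).$$

**Theorem 2 (Upper bound for convex losses).** Let $\tau\le e^{(s+o(1))n}$. Uniformly over admissible problems,
$$|\widehat\varepsilon_{\rm stab}|=O(1/n)\ \text{ if }s<s^*,\qquad|\widehat\varepsilon_{\rm stab}|\le e^{(\Gamma(s)+o(1))n}\ \text{ if }s>s^*.$$

Taking $\mu=e^{-sn}$ in Theorems 1 and 2 gives Result 1, and taking $\mu=0$ gives Result 2. The rate $1/n$ cannot be improved. Indeed, $f=\frac\gamma2w^2-zw$ with a random sign $z$ has $\widehat\varepsilon_{\rm stab}=\frac\alpha n\sum_{j<T}(1-\alpha\gamma-\alpha\mu)^j\ge\alpha/n$.

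### 4.3 Linear Models

A *linear model* has a loss of the form $f(w;z)=f_y(w^\top x)$, where $z=(x,y)$. Unlike [1], we do not require each link $f_y$ to be strongly convex.

**Theorem 3 (Threshold for linear models).** Consider either all admissible linear models, or all admissible problems with $d\le n/\ln^2n$.

1. If $\tau\le e^{(s+o(1))n}$ and $s<b/2$, then $|\widehat\varepsilon_{\rm stab}|=O(1/n)$ on the class.
2. If $\tau=e^{(s+o(1))n}$ and $s>b/2$, then the supremum of $\widehat\varepsilon_{\rm stab}$ over the class is $e^{(2s-b+o(1))n}$.

**Example: Linear regression.** Let $f=\frac12(w^\top x-y)^2$ with $\|x\|\le1$, $|y|\le1$ and $\mathbb E[xx^\top]\succeq\xi I$, where $0<\xi<1$. For any constant $\alpha\le1$, SGD is $O(1/n)$-stable at all times with $\mu=(1-\xi)^{0.49n}$.

## 5 Conclusion and Future Work

Curvature of the population risk can replace all but an exponentially small amount of regularization, and we have identified the exponent. Two questions remain.

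a) Our construction has dimension $e^{O(n^3)}$, while Theorem 3 rules out dimension $n/\ln^2n$. In which dimension does the threshold drop from $b/2$ to $ab/(a+b)$?

b) Our step size is fixed as $n$ grows. For which vanishing step sizes does the approximation $\exp(2\alpha\gamma n)$ to the overfitting time remain valid?

## References

[1] Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, M. Goswami. Stability of SGD: tightness analysis and improved bounds. arXiv:2102.05274, 2021; UAI 2022. Numbering follows the February 2021 version.

[2] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML 2016.

[3] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[4] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.

[5] I. Kuzborskij, C. Lampert. Data-dependent stability of stochastic gradient descent. ICML 2018.

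[6] Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML 2020.

[7] S. Vary, T. Farghly, I. Kuzborskij, P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989.

[8] U. Sherman, T. Koren, Y. Mansour. Optimal rates for random order online optimization. arXiv:2106.15207.

[9] S. Park, U. Şimşekli, M. Erdogdu. Generalization bounds for stochastic gradient descent via localized ε-covers. arXiv:2209.08951.

[10] J. Hendrickx, A. Olshevsky. Convex SGD: generalization without early stopping. arXiv:2401.04067.

[11] P. Zhang, J. Teng, J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758.

[12] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). arXiv:2102.01117.

[13] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. arXiv:2401.12058.

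[14] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931.

[15] S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.

[16] D. Gross. Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inf. Theory, 2011.

[17] P. Diaconis, D. Freedman. Iterated random functions. SIAM Review, 1999.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

## Appendix

### Proof of Lemma 1

For permutation SGD, any $j$ consecutive steps contain each index at least $j/n-2$ times. This gives parts 1 and 3. A window of $m$ steps meets at most two epochs, so it has at least $m/2$ distinct indices. Two of its steps share an index with probability at most $1/n$.

For uniform sampling, part 1 follows from the Chernoff and union bounds. The probabilities in part 2 are at most $m^2/n$ and $2^m(m/n)^{m/2}$. Finally, $\mathbb E(1-\alpha\gamma)^{2c_j}\le n(1-\alpha\gamma/n)^j$, and Minkowski's inequality gives part 3. ∎

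### Proof of Lemma 2

For permutation SGD take $k=Km$. Since $\theta<1$, every epoch begins with a good segment.

For uniform sampling, the distinctness condition has probability at least $(1-2m/n)^{(K+1)m}=e^{-O(m)}$. The number of distinct indices in $Km$ steps has mean $\theta n+O(m)$. By McDiarmid's inequality, it deviates from its mean by more than $n^{2/3}$ with probability $e^{-\Omega(n^{1/3})}$. So for some $k=\theta n+O(n^{2/3})$, a segment is good with probability at least $e^{-O(m)}/n$. Disjoint segments are independent, and Chebyshev's inequality finishes the proof. ∎

### Proof of Lemma 3

**Admissibility.** Each register or output occurs in at most two terms of $\Phi_B$. Hence $\Phi_B(Y)=\frac12Y^\top C_BY$, where $C_B$ is symmetric, has nonnegative entries, and has norm at most $2$. The function $\chi(\|Y\|^2/\ell^2)\Phi_B(Y)$ therefore has value, gradient and Hessian of size $O(\ell^2)$, $O(\ell)$ and $O(1)$.

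Summed over all subsets $B$ of $Z$, the products defining $\omega_B$ equal $1$. Differentiating them factor by factor gives
$$\sum_B\omega_B\le1,\qquad\sum_B\|\nabla\omega_B\|=O(M/\eta),\qquad\sum_B\|\nabla^2\omega_B\|=O(M^2/\eta^2).$$
Since $\ell=\eta/M$, we get $\|\nabla^2\Phi\|=O(1)$ and $\|\nabla_x\Phi\|=O(\ell)$ everywhere. For large $n$, the first three terms of $h$ thus have Hessian between $0$ and $2\lambda I$. The last term is convex and $\lambda$-smooth.

Each $q_z$ is convex and $\beta'$-smooth. Its expectation is $\gamma$-strongly convex because $\beta'(Q-Km)/M\ge\gamma$. Finally, $\|\nabla f(0;z)\|\le\frac12+\lambda^2\ell\le1$.

**The buffer.** The update is $x\mapsto\varrho x+\frac\alpha2\mathbf e_z+O(\lambda^2\ell)$, and $\varrho\to1-\alpha\gamma\in(0,1)$. Hence
$$\Big\|x_t-\frac\alpha2\sum_{j<t}\varrho^{t-1-j}\mathbf e_{z_{i_j}}\Big\|=o(\eta). \tag{2}$$
It follows that $\|x_t\|=O(1)$, and that $\omega_B(x_t)=0$ unless $B\subseteq S$.

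**The cone.** The optimality conditions for projection onto $\mathcal K$ give multipliers $\nu_\sigma\ge0$ with the following properties. The projection of $(o,v)$ is $(o-\nu,v+\pi)$, where $\pi=\sum_\sigma\nu_\sigma u_\sigma$. For each $\sigma$ we have $o_\sigma-\nu_\sigma\le\langle u_\sigma,v+\pi\rangle$, with equality if $\nu_\sigma>0$. The last term of $h$ has gradient $\lambda(\nu,-\pi)$.

Suppose $o,v\ge0$, and let $P=\sum_\sigma\nu_\sigma$. These conditions, together with $(0,v)\in\mathcal K$, give
$$0\le\nu_\sigma\le o_\sigma,\qquad o_\sigma\le2P+\langle u_\sigma,v\rangle,\qquad\|\pi\|\le\|o\|. \tag{3}$$

**Induction.** Suppose $Y,v\ge0$ and $\|Y\|\le\ell$. A step on sample $z$ gives
$$Y^+=\Theta Y+\alpha\lambda^2\sum_B\omega_B(x)C_BY+\alpha\lambda^2\ell\,u_\emptyset, \tag{4}$$
$$v_J^+=\big(1-\alpha\mu-\alpha\beta'\mathbf 1[z\in J]\big)v_J+\alpha\lambda\pi_J. \tag{5}$$
Here $u_\emptyset$ is placed in register $y_\emptyset$. The matrix $\Theta$ is diagonal with entries in $[0,1-\alpha\lambda]$, and by (3) it absorbs the term $-\alpha\lambda\nu$. So $Y^+,v^+\ge0$ and $\|Y^+\|\le(1-\alpha\lambda+3\alpha\lambda^2)\ell\le\ell$.

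Now consider a word $\sigma B$ with $A_{\sigma B}\not\subseteq S$. In (4) it receives input from itself and its extensions, which vanish by induction. It also receives input from $\sigma$, with weight $\omega_B$. Either $A_\sigma\not\subseteq S$ or $B\not\subseteq S$, so this input vanishes too. ∎

### Proof of Lemma 4

Suppose the last $2m$ samples before some time are distinct, and let $B$ be the set of the last $m$. By (2),
$$x_\zeta\ge\tfrac\alpha2\varrho^m+3\eta-o(\eta)\quad(\zeta\in B),\qquad x_\zeta\le\tfrac\alpha2\varrho^m+O(\varrho^{2m})+o(\eta)\quad(\zeta\notin B).$$
Since $\varrho^{2m}=o(\eta)$, we have $\omega_B(x)=1$ at that time.

Put $t_0=t-Km$. Let $B_j$ be the set of samples used in steps $t_0+(j-1)m,\dots,t_0+jm-1$. Let $\sigma_j=B_1\cdots B_j$ and $A_j=A_{\sigma_j}$. Then $\omega_{B_j}=1$ at time $t_0+jm$.

The entry of $\Theta$ at $y_{\sigma,J}$ is at least $1-\alpha\beta$ if $z\in J\setminus A_\sigma$, and at least $1-2\alpha\lambda$ otherwise. During block $j$, the first case occurs for $y_{\sigma_{j-1},J}$ exactly $|J\cap(A_j\setminus A_{j-1})|$ times.

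All terms of (4) are nonnegative. At time $t_0$ we have $y_\emptyset\ge\alpha\lambda^2\ell u_\emptyset$. For $1\le j<K$, step $t_0+jm$ adds $\alpha\lambda^2y_{\sigma_{j-1}}$ to $y_{\sigma_j}$. By induction on $j\le K$, at time $t_0+jm$,
$$y_{\sigma_{j-1},J}\ge(\alpha\lambda^2)^j\,\ell\,D_0^{-1/2}(1-2\alpha\lambda)^{jm}(1-\alpha\beta)^{|J\cap A_j|}.$$
Since $\sigma_K\in\Sigma$, one more step gives
$$o_{\sigma_K}\ge\delta:=(\alpha\lambda^2)^{K+1}\ell\,(1-2\alpha\lambda)^{Km}\Big(\frac1{D_0}\sum_J(1-\alpha\beta)^{2|J\cap A_K|}\Big)^{1/2}.$$
The factors before the square root are $e^{-o(n)}$, because $K=O(n/\ln^2n)$ and $\ell=e^{-O(m)}$.

Let $q=\gamma/\beta$, so that $Q/M\to q$. For uniform $J\in\mathcal J$ and $I\subseteq A$ with $|A|\le n$, revealing the elements of $A$ one at a time gives
$$\mathbb P(J\cap A=I)=q^{|I|}(1-q)^{|A|-|I|}e^{o(n)}, \tag{6}$$
uniformly in $I$ and $A$. The average under the square root is therefore $\big(1-q+q(1-\alpha\beta)^2\big)^ke^{o(n)}=e^{-ak+o(n)}$. ∎

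### Proof of Theorem 1

**The case $s<b$.** Use the construction of Section 4.1. Call $J$ *free* if $J\cap S=\emptyset$, and split $v=v^{\rm free}+v^{\rm rest}$. A free coordinate has curvature $0$ in every $q_{z_i}$ and curvature at least $\gamma$ in $\mathbb E_zq_z$.

By (5), each other coordinate is multiplied by at most $1-\alpha\gamma$ whenever one particular index is drawn. Since $\|\pi\|\le1$, this gives $\|v_T^{\rm rest}\|\le\alpha U$. The penalty $h$ cancels in $F-F_S$, and $x,Y$ are bounded. So on every run,
$$F(w_T)-F_S(w_T)\ge\frac\gamma2\|v_T^{\rm free}\|^2-O(1+U^2). \tag{7}$$
By Lemma 1(3), it suffices to show that $\|v_T^{\rm free}\|^2\ge e^{(\Gamma(s)-o(1))n}$ with probability $1-o(1)$.

Let $T_0=\lfloor\tau/\alpha\rfloor$, $I=[T-T_0,T)$ and $I'=[T-T_0+H,T)$. With probability $1-o(1)$, the following three events hold:

- the samples in $S$ are distinct;
- the index sequence is regular on $I$;
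- $\max_\sigma o_{\sigma,t}\ge\delta$ for at least $T_0e^{-o(n)}$ times $t\in I'$, by Lemmas 2 and 4.

We work on their intersection. By Lemma 3 and (3), $\nu_\sigma>0$ implies $A_\sigma\subseteq S$. Hence all $D_n$ free coordinates have a common value $V_t$, and
$$V_{t+1}=(1-\alpha\mu)V_t+\alpha\lambda P_t/\sqrt{D_k}.$$
By (5), every other coordinate of $v_t$ is at most $V_t$. Since $(1-\alpha\mu)^{T_0}\ge1/4$,
$$V_t\le4V_T\quad(t\in I),\qquad\sum_{t\in I}P_t\le\frac{4\sqrt{D_k}\,V_T}{\alpha\lambda}. \tag{8}$$

Let $t\in I'$. In the preceding $H$ steps, every coordinate that is not free is damped at least $n^2$ times. Step $j$ adds total mass $\alpha\lambda\sqrt{D_k}P_j$ to $v$. Thus
$$\sum_Jv_{J,t}\le D_nV_t+D_0(1-\alpha\gamma)^{n^2}V_{t-H}+\alpha\lambda\sqrt{D_k}\sum_{j=t-H}^{t-1}P_j.$$
By (6), $D_j/D_0=e^{-bj+o(n)}$ for $j\le n$, so $D_0(1-\alpha\gamma)^{n^2}\le D_n$. The entries of $u_\sigma$ are at most $D_k^{-1/2}$ for $\sigma\in\Sigma$. So (3) and (8) give
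$$\max_\sigma o_{\sigma,t}\le2P_t+\frac{8D_nV_T}{\sqrt{D_k}}+\alpha\lambda\sum_{j=t-H}^{t-1}P_j.$$
Summing over $t\in I'$ and using (8) again,
$$\delta\,T_0\,e^{-o(n)}\le\sqrt{D_k}\,V_T\Big(\frac8{\alpha\lambda}+\frac{8T_0D_n}{D_k}+4H\Big).$$
The choice of $\theta$ gives $D_n/D_k=e^{-sn+o(n)}$, so the bracket is $e^{o(n)}$. Therefore
$$\|v_T^{\rm free}\|^2=D_nV_T^2\ge\frac{D_n}{D_k}\,\delta^2T_0^2\,e^{-o(n)}=e^{(s-a\theta-o(1))n}.$$
Since $s-a\theta=\Gamma(s)$, this proves the case $s<b$.

**The case $s\ge b$.** Let $d=1$ and $f(w;z)=\frac\beta2zw^2-w$, with $z\sim\text{Bernoulli}(\gamma/\beta)$. This problem is admissible. With probability $e^{-bn}$ all samples are $0$. In that case $w_T=\alpha\sum_{j<T}(1-\alpha\mu)^j\ge\tau/2$, and the generalization gap is $\frac\gamma2w_T^2$. Otherwise $|w_T|\le\alpha U$. Hence, for every $s$,
$$\widehat\varepsilon_{\rm stab}\ge\frac\gamma8\tau^2e^{-bn}-O(n^3). \tag{9}$$
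For $s\ge b$ this is the claimed bound. ∎

### Proof of Lemma 5

At time $j+1$ the two runs differ by $\alpha\nabla f(0;z_{i_j})$, which has norm at most $\alpha$. Later steps are non-expansive. A step whose index has not occurred since time $j$ uses a sample independent of both iterates, so it multiplies $\|\cdot\|_S^2$ by at most $e^{-a}$. There are $N(j,t)-1$ such steps. ∎

### Proof of Lemma 6

Let $\tilde w=w_T^{(T-m)_+}$. If $T\le m$, then $w_T^j=\tilde w$. Otherwise Lemma 5 gives
$$\|w_T^j-\tilde w\|_S\le\alpha He^{-a(N(T-m,T)-1)/2}.$$
By Lemma 1(2), $\mathbb E\|w_T^j-\tilde w\|^2=n^{-\omega(1)}$.

Since $\|\tilde w\|\le\alpha m$, all gradients at $\tilde w$ have norm at most $3m$. Thus
$$|f(w_T;z)-f(\tilde w;z)|\le3m\|w_T-\tilde w\|+\tfrac\beta2\|w_T-\tilde w\|^2.$$
It remains to show that $\tilde w$ has on-average stability $O(1/n)$.

First suppose the final window repeats an index. At most $m$ terms of the sum in Definition 2 are nonzero, and each is $O(m^2)$. This case has probability at most $m^2/n$, so it contributes $O(m^5/n^2)$.

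Now suppose there is no repeat. Telescoping Lemma 5 bounds every iterate of the short run by $C_0=\alpha/(1-e^{-a/2})$ in root mean square. Gradients at these iterates are then bounded by $C_1=1+\beta C_0$ in the same sense. Replacing the sample of step $l$ changes the next iterate by at most $2\alpha C_1$. All later samples are independent of both runs, so the output changes by at most $2\alpha C_1e^{-a(T-1-l)/2}$. By convexity and Cauchy–Schwarz, the expected loss changes by at most $C_1$ times this. Summing over $l$ and dividing by $n$ gives $2C_0C_1^2/n$. ∎

### Proof of Lemma 7

**A reference run.** Let $\bar w_t=w_t^{j(t)}$. The sequence $j(t)$ is nondecreasing, $j(t+1)\le t$, and regularity gives $t-j(t)<H$. Define
$$e_t=w_{t+1}^{j(t)}-w_{t+1}^{j(t+1)}.$$
For $j<j(t+1)$ we have $N(j,t+1)\ge k+1$. Telescoping Lemma 5 gives
$$\|e_t\|_S\le\Delta:=\alpha He^{-ak/2}.$$
The vector $e_t$ depends only on the samples of steps $j(t),\dots,t$, and there are at most $k+1$ of these samples.

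Write $f_t=f(\cdot;z_{i_t})$, and set
$$r_t=w_t-\bar w_t,\qquad g_t=\nabla f_t(w_t)-\nabla f_t(\bar w_t),\qquad\mathcal E_t=\langle g_t,r_t\rangle_S\ge0.$$
Let $R=\max_{t\le T}\|r_t\|_S$. We have $r_0=0$ and $r_{t+1}-e_t=r_t-\alpha g_t$. By (1),
$$\|r_{t+1}\|_S^2\le\|r_t\|_S^2-\frac\alpha2\mathcal E_t+2\langle e_t,r_{t+1}\rangle_S. \tag{10}$$
We will charge the last term to $\mathcal E_{t+1},\dots,\mathcal E_{t+H}$.

**An auxiliary sequence.** Fix $t\le T-H-1$, and let $c=12H/(\alpha\beta)\ge1$. Set $\xi_{t+1}=c\,e_t$. For $l=t+1,\dots,t+H$, define
$$p_l=\nabla f_l(\bar w_l+\xi_l)-\nabla f_l(\bar w_l),\qquad\xi_{l+1}=\xi_l-p_l/\beta.$$
By (1) with step size $1/\beta$, the norm $\|\xi_l\|$ does not increase. So $\|\xi_l\|_S\le c\Delta$.

Both $\xi_l$ and $\bar w_l$ depend only on the samples of steps $j(t),\dots,l-1$. By regularity, at least $n-k-1$ of the $H$ steps use an index that has not occurred since $j(t)$. Each of them multiplies $\|\xi_l\|_S^2$ by at most $e^{-b}$. Thus
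$$\|\xi_{t+H+1}\|_S\le\epsilon c\Delta,\qquad\epsilon=e^{-b(n-k-1)/2}.$$

The function $\phi(u)=f_l(\bar w_l+u)-f_l(\bar w_l)-\langle\nabla f_l(\bar w_l),u\rangle$ is convex, is nonnegative, and vanishes at $0$. Its gradients at $\xi_l$ and $r_l$ are $p_l$ and $g_l$. Hence
$$\langle p_l,r_l-\xi_l\rangle\le\phi(r_l)-\phi(\xi_l)\le\phi(r_l)\le\langle g_l,r_l\rangle.$$
We also have $\langle p_l,\xi_l\rangle\le\beta\|\xi_l\|^2$ and $\|g_l\|_S^2\le\beta\mathcal E_l$. Therefore
$$\begin{aligned}\langle\xi_l,r_l\rangle_S-\langle\xi_{l+1},r_{l+1}\rangle_S&=\tfrac1\beta\langle p_l,r_l\rangle_S+\langle\xi_{l+1},\alpha g_l-e_l\rangle_S\\&\le\big(\tfrac1\beta\mathcal E_l+c^2\Delta^2\big)+\big(c^2\Delta^2+\tfrac12\alpha^2\beta\mathcal E_l+\tfrac12\Delta^2\big)\\&\le\tfrac3\beta\mathcal E_l+\tfrac52c^2\Delta^2.\end{aligned}$$
Summing over $l$ and multiplying by $2/c$ gives
$$2\langle e_t,r_{t+1}\rangle_S\le\frac\alpha{2H}\sum_{l=t+1}^{t+H}\mathcal E_l+5Hc\Delta^2+2\epsilon\Delta R. \tag{11}$$

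**Summation.** Let $T'\le T$ attain $R$, and sum (10) over $t<T'$. Use (11) for $t\le T'-H-1$. For the at most $H$ remaining terms, use $2\langle e_t,r_{t+1}\rangle_S\le2\Delta R$.

Each $\mathcal E_l$ that arises from (11) has $l<T'$ and arises at most $H$ times. It is therefore absorbed by the negative term in (10). We obtain
$$R^2\le5HcT\Delta^2+2(\epsilon T+H)\Delta R.$$
Hence $R^2\le10HcT\Delta^2+4(\epsilon T+H)^2\Delta^2$, which is the claim. ∎

### Proof of Theorem 2

Let $T_1=H+\lceil n^2\tau/\alpha\rceil$. If $T>T_1$, then $\tau=1/\mu$ and
$$\|w_T-w_T^{T-T_1}\|\le(1-\alpha\mu)^{T_1}\tau\le\tau e^{-n^2}.$$
Restarting at $T-T_1$ thus changes $\widehat\varepsilon_{\rm stab}$ by $e^{-\Omega(n^2)}$. Lemma 1 is unaffected by starting in the middle of an epoch. So we may assume $T\le T_1\le e^{(s+o(1))n}$.

Take $k=\lfloor(1-s/b)n\rfloor$ if $s<b$, and $k=m$ otherwise. In both cases $m\le k<n$. Apply Lemma 6 with $j=j(T)$ on regular sequences and $j=(T-m)_+$ on the others. Lemmas 1 and 7 give
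$$E\le O(H^4)\,e^{-ak}\big(T+T^2e^{-b(n-k)}\big)+4\tau^2e^{-\Omega(n^3)}\le e^{(\Gamma(s)+o(1))n}.$$
Both claims follow, since $\Gamma(s)$ has the sign of $s-s^*$. ∎

### Proof of Theorem 3

The example in (9) is a one-dimensional linear model, so it proves the lower bound for both classes.

For a linear model, smoothness gives $\langle\nabla f(\mathbf e_j;z)-\nabla f(0;z),\mathbf e_j\rangle\le\beta x_j^2/\|x\|^2$, where the right side is read as $0$ if $x=0$. Taking expectations and summing over $j$ gives $d\le\beta/\gamma$. So it suffices to prove the upper bounds for $d\le n/\ln^2n$.

As in the proof of Theorem 2, assume $T\le T_1$ and absorb the regularizer. Irregular sequences contribute negligibly, so fix a regular one. We apply Lemma 6 with $j=(T-H)_+$, and may assume $T>H$.

**Step 1: flat directions are rare.** For fixed $u\ne0$, the ratio $\langle\nabla f(u;z)-\nabla f(0;z),u\rangle/\|u\|^2$ lies in $[0,\beta]$ and has mean at least $\gamma$. It is below $1/n$ for all $n$ samples with probability at most
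$$\Big(\frac{\beta-\gamma}{\beta-1/n}\Big)^n=O(e^{-bn}).$$
The set $\{1\le\|u\|\le\tau\}$ has a net of relative accuracy $n^{-2}$ with $e^{O(d\ln n)}=e^{o(n)}$ points. By a union bound and smoothness, the following holds except with probability $e^{-bn+o(n)}$:
$$\max_i\|\nabla f(u;z_i)-\nabla f(0;z_i)\|\ge\frac{\|u\|}{2n}\qquad\text{whenever }1\le\|u\|\le\tau. \tag{12}$$

**Step 2: under (12), $\|w_t\|\le2n^{17}$ for all $t\le T$.** Put $g_l=\nabla f(w_l;z_{i_l})-\nabla f(0;z_{i_l})$. A step increases the norm by at most $\alpha$. More precisely, (1) and co-coercivity give, for $w_l\ne0$,
$$\|w_{l+1}\|\le\|w_l\|-\frac{\alpha\|g_l\|^2}{4\beta\|w_l\|}+\alpha.$$
Suppose $R=\|w_t\|\ge n^{17}$ and $t+H\le T$. Then one of the next $H$ steps has $\|g_l\|\ge Rn^{-6}$. Otherwise the iterate would move by only $O(Rn^{-2})$ during these steps. The index supplied by (12) for $u=w_t$ would then give $\|g_l\|\ge R/(3n)$, a contradiction.

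The negative term at that step is $\Omega(Rn^{-12})$, which exceeds $\alpha H$. Hence $\|w_{t+H}\|\le\|w_t\|$. Induction over blocks of $H$ steps gives $\|w_t\|\le n^{17}+2\alpha H\le2n^{17}$.

**Step 3: forgetting is uniform on this ball.** Let $\Psi$ be the composition of the last $H$ updates. It is non-expansive. These steps use all $n$ samples, so $\|\Psi(u)-\Psi(0)\|_S^2\le e^{-an}\|u\|^2$ for each fixed $u$. The ball of radius $2n^{17}$ has an $n^{-2}$-net with $e^{o(n)}$ points. Therefore
$$\mathbb E_S\sup_{\|u\|\le2n^{17}}\|\Psi(u)-\Psi(0)\|^2\le2n^{-4}+e^{-an+o(n)}.$$
Since $w_T=\Psi(w_{T-H})$ and $w_T^j=\Psi(0)$, the three steps give
$$E\le3n^{-4}+4\tau^2e^{-bn+o(n)}.$$
Lemma 6 now gives both upper bounds. ∎
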